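# The General Routing Problem polyhedron: Worst-case gaps of honeycomb and multilevel honeycomb inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the honeycomb inequalities of Corberán and Sanchis guarantee for the linear programming bound of the General Routing Problem. All vertices are assumed to be required, and we measure the cost of the semitour, that is, the deadheading cost. The connectivity and R-odd inequalities give an integrality gap of at most 3, and at most 2 when there are no R-odd vertices. We show that the gaps are still exactly 3 and 2 after adding all honeycomb inequalities, however they are lifted, and all inequalities from the Graphical Traveling Salesman polyhedron. They remain so if we also add every valid inequality with integer coefficients of size $p^{o(1)}$, where $p$ is the number of required components. We then introduce multilevel honeycomb inequalities and prove that their gap is exactly $1+\ln 2$, with or without R-odd vertices. The new family is defined by conditions on all circuits and joins, and we do not give a separation algorithm for it.

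*Keywords:* General Routing Problem; Rural Postman Problem; Honeycomb inequalities; Integrality gap; Worst-case analysis

## 1. Introduction

Consider a connected undirected graph $G=(V,E)$ with edge costs $w\ge 0$, required edges $E_R\subseteq E$ and required vertices $V_R\subseteq V$. The *General Routing Problem* (GRP) of Orloff [16] asks for a cheapest closed walk containing all of them. Its best known special cases are the *Rural Postman Problem* (RPP) and the *Graphical Traveling Salesman Problem* (GTSP).

Corberán and Sanchis [7,8] formulated the problem in terms of *semitours*, which record the traversals other than the one compulsory traversal of each required edge. They described the connectivity, R-odd and K-C inequalities, and generalized the last family to the *honeycomb inequalities*. The polyhedral theory was continued by Letchford [12,13] and by Reinelt and Theis [17]. Honeycomb inequalities are used in the cutting plane algorithms of [5,6], where the bounds obtained are very strong.

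For the GTSP, Goemans [11] compared families of inequalities by their behaviour in the worst case. We know of no such analysis for the honeycomb inequalities. If the compulsory traversals are included in the cost, Li et al. [14] have recently shown that a subtour relaxation of the RPP has the same gap as that of the metric TSP, which is below $3/2$. This gives no multiplicative guarantee for the semitour, the only part of the cost that can be optimized. For the semitour, the best bound we know is the factor 3 obtained by adding a doubled tree to a matching (see van Bevern, Fluschnik and Tsidulko [1, Lemma 3.12]).

Our purpose is to decide whether honeycomb inequalities lower this factor and, if not, what does. For the semitour cost and $V_R=V$, with $p$ required components, we prove the following.

(a) With all honeycomb inequalities, under any valid lifting, and all inequalities from the GTSP, the gap is exactly 3. Without R-odd vertices it is exactly 2.

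(b) The obstruction is a parameter that we call *depth*. Honeycomb inequalities have depth at most one. All valid inequalities of depth $o(\log p)$ together still leave the gaps 3 and 2, whereas depth $O(\log(p/\varepsilon))$ gives a $1-\varepsilon$ fraction of the optimum.

(c) A multilevel version of the honeycomb inequalities has gap exactly $1+\ln 2<1.694$. Without R-odd vertices, $O(\log p)$ levels suffice to come within any fixed distance of this value.

Result (b) is similar in spirit to the limitations of bounded pitch inequalities for the min-knapsack problem [10]. Result (c) draws on the Steiner tree literature: hypergraphic partition relaxations [3], their randomized rounding [2], and the relative greedy method of Zelikovsky [18], from which the constant $1+\ln 2$ is familiar. The new difficulty is parity. Any number of circuits may be sampled, but only one join, and we show that this does not increase the constant.

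## 2. Problem definition and notation

We assume throughout that $V_R=V$. Every instance can be brought to this form [4], although the graph changes in the process. Parallel edges are allowed.

The $p$ connected components of $(V,E_R)$ are the *R-components*. Let $T$ be the set of *R-odd* vertices, those incident with an odd number of required edges. A *family* is a multiset of edges. We write $\chi^F$ for the incidence vector of a family $F$, $c(F)$ for $c\chi^F$, and $F+F'$ for the union with multiplicities.

A *$T$-join* is a family whose vertices of odd degree are exactly those of $T$. A *circuit* is a simple cycle or an edge taken twice. Every $T$-join is the sum of some circuits and an *acyclic* $T$-join, one that contains no circuit. A *semitour* is a $T$-join $J$ such that $(V,E_R+J)$ is connected. The convex hull of the semitours is $\mathrm{GRP}(G)$, and their minimum cost is $\mathrm{opt}$. Adding two copies of an edge to a semitour gives a semitour, so every valid inequality $cx\ge c_0$ has $c\ge0$.

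The *gap* of a relaxation $P(G)\supseteq \mathrm{GRP}(G)$ is the supremum of $\mathrm{opt}/\min\{wx:x\in P(G)\}$ over instances with $\mathrm{opt}>0$. The *basic relaxation* $B(G)$ is defined by $x\ge0$ and the connectivity and R-odd inequalities

$$x(\delta(S))\ge 2\quad\text{if } S \text{ is a union of R-components, } \emptyset\ne S\ne V, \tag{2.1}$$

$$x(\delta(S))\ge 1\quad\text{if } |S\cap T| \text{ is odd}. \tag{2.2}$$

An *R-partition* is a partition $\mathcal A$ of $V$ whose classes are unions of R-components. Shrink each class to a node, and let $r_{\mathcal A}(F)$ be $|\mathcal A|$ minus the number of connected components that $F$ forms on these nodes. For a circuit, this is the number of classes visited minus one. A *level function with $m$ levels* is a function

$$\rho=\sum_{k=1}^m\lambda_k\,r_{\mathcal A_k},\qquad \lambda_k>0,$$

where the $\mathcal A_k$ are R-partitions and $m\ge 0$. It is monotone and subadditive, and $\rho(F)=\rho(E)$ whenever $(V,E_R+F)$ is connected.

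Given a family $Q$, a *$Q$-connector* is a minimal edge set whose addition makes $(V,E_R+Q)$ connected. For $d\in\mathbb R^E_+$, let $\mathrm{mst}_d(Q)$ be the least $d$-cost of a $Q$-connector. Doubling a connector shows that

$$\mathrm{opt}\le w(J)+2\,\mathrm{mst}_w(J)\quad\text{for every $T$-join } J. \tag{2.3}$$

**Lemma 2.1.** *Put $\rho^d_Q(F)=\mathrm{mst}_d(Q)-\mathrm{mst}_d(Q+F)$. Then $\rho^d_Q$ is a level function, with no more levels than $d$ has distinct positive values on a minimum $Q$-connector. Moreover, $\rho^d_Q(F)\le d(F)$, and $\rho^d_{Q+Q'}\le\rho^d_Q$ for every family $Q'$.*

**Proof.** For $u\ge0$, let $\mathcal A(u)$ be the partition of $V$ into the components formed by $E_R$, $Q$ and the edges with $d_e\le u$. By Kruskal's algorithm, a minimum $Q$-connector has exactly $|\mathcal A(u)|-1$ edges with $d_e>u$. Applying this to $Q$ and to $Q+F$ gives

$$\mathrm{mst}_d(Q)=\int_0^\infty(|\mathcal A(u)|-1)\,du,\qquad \rho^d_Q(F)=\int_0^\infty r_{\mathcal A(u)}(F)\,du .$$

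The partition changes only at values taken by $d$ on the connector, and it has a single class from the largest of them on. This bounds the number of levels. Next, $r_{\mathcal A(u)}(e)=0$ for $u\ge d_e$, so $\rho^d_Q(e)\le d_e$ and subadditivity applies. Finally, enlarging $Q$ makes each partition coarser, which cannot increase $r_{\mathcal A(u)}$. □

The following bound is standard.

**Lemma 2.2.** *If $x\in B(G)$, then $\mathrm{mst}_w(\emptyset)\le wx$ and $\mathrm{opt}\le3wx$. If $T=\emptyset$, then $\mathrm{opt}\le 2wx$.*

**Proof.** Take $\mathcal A(u)$ as above, with $d=w$ and $Q=\emptyset$. Summing (2.1) over its classes shows that the edges with $w_e>u$ have total $x$-value at least $|\mathcal A(u)|-1$. Integration gives the first claim. By the theorem of Edmonds and Johnson [9], $x\ge0$ and (2.2) imply that some $T$-join costs at most $wx$. Apply (2.3) to this join, or to the empty join if $T=\emptyset$. □

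## 3. The depth of the known inequalities

We say that $cx\ge c_0$ has *depth at most $m$* if some level function $\rho$ with at most $m$ levels satisfies:

(D.1) $\rho(e)\le 2c_e$ for every edge $e$.

(D.2) $c(J)+2\big(\rho(E)-\rho(J)\big)\ge c_0$ for every $T$-join $J$.

Condition (D.2) implies validity. It says that the inequality also holds for disconnected solutions, provided that each connection missing at level $k$ is charged $2\lambda_k$.

**Theorem 3.1.** *Let $cx\ge c_0$ be valid, with $c$ integral, and let $m\ge1$. If $E_R$ and the edges with $c_e\le 2^{m-1}$ together connect $V$, then the inequality has depth at most $m$.*

**Proof.** Obtain $d$ by rounding each positive $c_e$ up to a power of 2. A minimum $\emptyset$-connector uses only the values $0,1,2,4,\dots,2^{m-1}$, so $\rho=\rho^d_\emptyset$ has at most $m$ levels. Also $\rho(e)\le d_e\le2c_e$. Every $T$-join $J$ extends to a semitour of $c$-cost at most $c(J)+2\,\mathrm{mst}_d(J)=c(J)+2(\rho(E)-\rho(J))$, which gives (D.2). □

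We now go through the families that concern us.

1. *Connectivity and R-odd inequalities* have depth at most one by Theorem 3.1. So do the *regular path-bridge inequalities* [5,12], whose integral form has coefficient 1 along the paths of the configuration.

2. *Inequalities from the GTSP* are obtained by shrinking the classes of an R-partition and taking an inequality valid for the GTSP on the shrunk graph. Edges inside a class get coefficient zero. We will handle these directly, whatever their depth.

3. *Honeycomb inequalities* [8, Section 4], which include the K-C inequalities, are built from an R-partition $\mathcal A$ with $K$ classes and a partition $\mathcal B$ refining it. Each set of $\mathcal B$ induces a connected subgraph and contains an even number of R-odd vertices. The sets of $\mathcal B$ within one class of $\mathcal A$ are connected to each other through required edges. A spanning tree on the sets of $\mathcal B$, the *skeleton*, is chosen in the shrunk graph. The inequality is
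$$cx\ge2(K-1), \tag{3.1}$$
with $c_e=0$ inside the sets of $\mathcal B$ and $c_e=1$ on the skeleton. In [8] the other coefficients come from distances in the skeleton or from sequential lifting. We allow them to be *any* real numbers for which (3.1) is valid.

**Theorem 3.2.** *For a honeycomb inequality, $c(F)\ge2r_{\mathcal A}(F)$ whenever $F$ is a $T$-join or a circuit. In particular, its depth is at most one.*

**Proof.** Let $F$ be a $T$-join. Add two copies of each edge lying inside a set of $\mathcal B$. This costs nothing and, together with $E_R$, connects each class of $\mathcal A$. Two copies of $K-1-r_{\mathcal A}(F)$ suitable skeleton edges now complete a semitour. Validity gives $c(F)\ge 2r_{\mathcal A}(F)$.

The sets of $\mathcal B$ are connected and meet $T$ evenly, so some $T$-join $J_0$ uses only edges inside them. For a circuit $C$ we obtain $c(C)=c(J_0+C)\ge2r_{\mathcal A}(C)$.

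Take $\rho=r_{\mathcal A}$. The statement for joins is (D.2), and the statement for doubled edges implies (D.1). □

For $m\ge1$, let $D_m(G)$ be the set of $x\ge0$ satisfying all inequalities of depth at most $m$ and all inequalities from the GTSP. Already $D_1(G)$ incorporates every family listed above.

## 4. Inequalities of small depth

Consider a path of $K$ unit-cost edges whose ends lie on a cycle of very expensive required edges. The vector with value 1 on the path belongs to $B(G)$ and costs $K$, while $\mathrm{opt}=2(K-1)$. A single K-C inequality closes this gap. We will combine such paths at many different cost scales, so that no inequality of small depth can detect the gap.

**Theorem 4.1.** *Let $q\ge4$ and $m\ge1$ be integers, and put $L=2mq^4$. There are two RPP instances, each with $p=1+q(q-1)(2^L-1)$ R-components, such that:*

(a) *in the first, $|T|=2$ and $\mathrm{opt}\ge\frac{3q-6}{q+8}\min\{wx:x\in D_m(G)\}$;*

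(b) *in the second, $T=\emptyset$ and $\mathrm{opt}\ge\frac{2q-4}{q+8}\min\{wx:x\in D_m(G)\}$.*

We first describe how to turn a labelled graph into an instance. The device of making colour classes into R-components also appears in [1, Lemma 4.1].

Let $H$ be a graph with positive edge costs, some of whose edges carry a *label*. Every label $\alpha$ occurs at least twice, and all its edges have the same cost $\omega_\alpha$. Put $W=\sum_\alpha\omega_\alpha$. For a set $S$ of labels, let $\omega(S)=\sum_{\alpha\in S}\omega_\alpha$. For an edge set $O$, let $\omega(O)$ be this sum over the distinct labels on $O$.

The instance $G(H,q)$ is defined as follows.

(a) Each edge with label $\alpha$ is subdivided into a *string* of $q$ edges of cost $\omega_\alpha/q$. Unlabelled edges are kept. None of these edges is required.

(b) For $j=1,\dots,q-1$, the $j$-th inner vertices of all strings with label $\alpha$ are joined in a cycle of required edges. This gives $q-1$ R-components *belonging to* $\alpha$.

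(c) The vertices of $H$ form one further R-component, the *hub*. They are joined either in a required cycle, so that $T=\emptyset$, or in a required path with ends $s$ and $t$, so that $T=\{s,t\}$.

(d) Every required edge costs $3W$.

**Lemma 4.1.** *If a semitour of $G(H,q)$ costs less than $3W$, then it costs at least*
$$w(O)+(2-2/q)\big(W-\omega(O)\big)$$
*for some $T$-join $O$ of $H$ without repeated edges.*

**Proof.** The semitour uses no required edge, so the multiplicities along any one string have the same parity. Its edges of odd multiplicity therefore define a $T$-join $O$ of $H$.

Let $\alpha$ be a label absent from $O$. To connect its $q-1$ components to the rest of the graph, the semitour uses at least $q-1$ distinct edges of strings with label $\alpha$. Each has even multiplicity, so together they cost at least $2(q-1)\omega_\alpha/q$. □

We now construct $H$. Put
$$n=2^L-1,\qquad N=q2^{L-1},\qquad \ell_a=N/2^{\lfloor\log_2a\rfloor}\quad(a=1,\dots,n),$$
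$$h=\sum_{a=1}^n\ell_a=LN,\qquad W=qh .$$
Each $\ell_a$ is an integer dividing $W$, and $q\le\ell_a<2N/a$.

Free groups are residually finite [15]. Hence there is a finite group $Z$ with elements $\gamma_b$, $b\in\mathbb Z/n\mathbb Z$, in which no nonempty reduced word of length at most $2h$ in the $\gamma_b^{\pm1}$ equals the identity. Let $\Lambda$ have vertex set $Z\times\{0,\dots,W\}$, the second coordinate being the *layer*. For all $z$, $b$ and $j<W$, it has an edge of *index* $b$ from $(z,j)$ to $(z\gamma_b,j+1)$. A cycle of $\Lambda$ spells a reduced word equal to the identity, so it has more than $2h$ edges. With $\nu=n|Z|$, the graph $\Lambda$ has $\nu W$ edges.

An *$a$-strand* is a path rising from layer $0$ to layer $W$ whose successive indices are $b,b+a,b+2a,\dots$ for some $b$. For fixed $a$, each edge extends uniquely to an $a$-strand. So the $\nu$ different $a$-strands partition the edges of $\Lambda$, and every vertex of the first or last layer is an end of $n$ of them. Cut each $a$-strand into consecutive *$a$-segments* of $\ell_a$ edges. Two adjacent edges of a segment determine $a$, as the difference of their indices, and then determine the segment. Thus

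$$\text{two distinct segments never share two adjacent edges.} \tag{4.1}$$

The graph $H$ consists of $q$ disjoint copies $\Lambda_1,\dots,\Lambda_q$ of $\Lambda$, with unlabelled edges of cost 1, and the following additions. In $\Lambda_i$, the ends of each $a$-segment are joined by a *chord* with label $(i,a)$ and cost $\ell_a$. A new vertex $s$ is joined to all vertices of layer $0$, and a new vertex $t$ to all vertices of layer $W$, by unlabelled edges of cost $h$. The labels have total weight $qh=W$, as the notation requires.

**Lemma 4.2.** *Every $s$–$t$ path $P$ of $H$ has $w(P)\ge W$ and $\omega(P)\le W/q$. Every cycle $C$ of $H$ has $w(C)\ge(2-4/q)\,\omega(C)$.*

**Proof.** Within a copy $\Lambda_i$, each edge or chord costs the difference between the layers of its ends. An $s$–$t$ path meets only one copy, whose labels have weight $h$. This proves the first statement.

If $C$ contains both $s$ and $t$, then $w(C)\ge2W\ge2\omega(C)$. Otherwise $C$ meets only one copy, so $\omega(C)\le h$ and we may assume $w(C)<2h$. Then $C$ avoids $s$ and $t$.

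Let $C_0$ be the set of unlabelled edges of $C$, and let $P_1,\dots,P_k$ be the segments of its chords. The union $U$ of $C_0,P_1,\dots,P_k$ has at most $w(C)<2h$ edges, so it is a forest. The symmetric difference of these sets has all degrees even, and is therefore empty. Hence $C_0$ contains every edge lying in exactly one $P_j$.

Root each tree of $U$. Call $e\in P_j$ a *top edge* of $P_j$ if $P_j$ does not contain an edge immediately above $e$. A path has at most two top edges. Suppose that $e$ lies in $k_e\ge2$ of the segments. By (4.1), at most one of them contains the edge above $e$, so $e$ is a top edge of at least $k_e-1\ge k_e/2$ of them. The sum of $k_e$ over these edges is thus at most $4k$. Since $|P_j|\ge q$,
$$w(C)=|C_0|+\sum_j|P_j|\ \ge\ 2\sum_j|P_j|-4k\ \ge\ (2-4/q)\sum_j|P_j|\ \ge\ (2-4/q)\,\omega(C).\qquad\square$$

Define a vector $\bar x$ on $G=G(H,q)$ with the following values:

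- $\ell_a/(\nu W)$ on every edge of a string with label $(i,a)$;
- $2h/(q\nu W)$ on every edge of $\Lambda_1,\dots,\Lambda_q$;
- $1/(q|Z|)$ on every non-required edge at $s$ or $t$;
- $0$ on the required edges.

There are $\nu W/\ell_a$ strings with label $(i,a)$, so $\bar x$ is the uniform probability distribution on the strings of each label. The first three groups cost $W$, $2h$ and $2h$. Therefore $w\bar x=(1+4/q)W$.

**Lemma 4.3.** *Let $T=\emptyset$ or $T=\{s,t\}$, and let $S$ be a set of labels with $\omega(S)\le h/q$. There is a random $T$-join $J$ with $\mathbb E\chi^J\le\bar x$ that always contains a string of every label in $S$.*

**Proof.** For each label of $S$, choose one of its chords uniformly, and take the cycle formed by its string and its segment.

If $T=\{s,t\}$, add an $s$–$t$ path as follows. Choose a label $(i,a)$ with probability $\ell_a/W$, and then an $a$-strand of $\Lambda_i$ uniformly. Go from $s$ to $t$ along the strand itself if $(i,a)\in S$, and along the strings of its segments otherwise.

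A string with label $(i,a)$ can be used only by a cycle if $(i,a)\in S$, and only by the path if $(i,a)\notin S$. In either case the probability is at most $\ell_a/(\nu W)$. An edge of $\Lambda_i$ lies in one $a$-segment and one $a$-strand for each $a$, so its expected multiplicity is at most $2\omega(S)/(\nu W)\le 2h/(q\nu W)$. An edge at $s$ or $t$ is used with probability at most $(h/W)(n/\nu)=1/(q|Z|)$. □

**Proof of Theorem 4.1.** Let $F$ consist of one string of each label, and put
$$x^*=\bar x+(4/q)\chi^F,\qquad\text{so that}\quad wx^*=(1+8/q)W .$$
We show that $x^*\in D_m(G)$ for both choices of $T$, and then bound $\mathrm{opt}$.

*(i) Inequalities from the GTSP.* Choose one string of each label uniformly. When the R-components are shrunk, these strings become cycles through the hub that cover all nodes. They form a GTSP tour, and still do so after further shrinking. Their expected incidence vector is at most $x^*$, so $x^*$ satisfies these inequalities.

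*(ii) Inequalities of depth at most $m$.* Let $cx\ge c_0$ and $\rho=\sum_k\lambda_kr_{\mathcal A_k}$ satisfy (D.1) and (D.2). We may discard partitions with only one class. Fix $k$ and put $M=|\mathcal A_k|-1$. In each of the $M$ classes not containing the hub, select one R-component.

Call a label $(i,a)$ *heavy* if $a\le M/q^3$. There are at most $M/q^2$ heavy labels, so at most $M/q$ selected components belong to them. Let $S_k$ be the set of the other labels to which a selected component belongs. It has at most $M$ members, each of weight less than $2Nq^3/M$. Hence $\omega(S_k)\le2Nq^3$.

For $S=\bigcup_kS_k$ we obtain $\omega(S)\le2mNq^3=h/q$. Let $J$ be the random $T$-join of Lemma 4.3. It links to the hub every component belonging to a label of $S$. So, for each $k$, at most $(|\mathcal A_k|-1)/q$ classes of $\mathcal A_k$ are not linked to the class of the hub. It follows that
$$\rho(E)-\rho(J)\le\rho(E)/q .$$
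Since $(V,E_R+F)$ is connected, (D.1) gives $\rho(E)=\rho(F)\le2c(F)$. By (D.2),
$$cx^*\ \ge\ \mathbb E\,c(J)+\frac2q\rho(E)\ \ge\ \mathbb E\big[c(J)+2(\rho(E)-\rho(J))\big]\ \ge\ c_0 .$$

*(iii) The optimum.* Let $O$ be a $T$-join of $H$ without repeated edges. If $T=\emptyset$, then $O$ is a sum of cycles, and Lemma 4.2 gives $w(O)\ge(2-4/q)\omega(O)$. Lemma 4.1 now yields $\mathrm{opt}\ge(2-4/q)W$.

If $T=\{s,t\}$, then $O$ is the sum of an $s$–$t$ path and cycles. So $w(O)\ge W+(2-4/q)(\omega(O)-W/q)$, and Lemma 4.1 yields
$$\mathrm{opt}\ge W+(2-4/q)(1-1/q)W\ge(3-6/q)W .$$
Dividing by $wx^*$ gives the two ratios. The number of R-components is $1+qn(q-1)$. □

**Corollary 4.1.** *For every fixed $m\ge1$, the gap of $D_m(G)$ is exactly 3, and exactly 2 on instances with $T=\emptyset$. The same holds for $B(G)$ strengthened by all honeycomb inequalities.*

*Moreover, for every $\varepsilon>0$ there are $\kappa>0$ and instances with arbitrarily large $p$ on which the two ratios exceed $3-\varepsilon$ and $2-\varepsilon$, respectively, after $D_1(G)$ is strengthened by all valid inequalities that have depth at most $\kappa\log_2p$ or integer coefficients at most $p^\kappa$.*

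**Proof.** The upper bounds are Lemma 2.2, and the lower bounds follow by letting $q\to\infty$.

For the last statement, fix $q$ large in terms of $\varepsilon$, put $\kappa=1/(6q^4)$ and let $m\ge2$ grow. Then $\log_2p\le L+2\log_2q\le3mq^4$, so $\kappa\log_2p\le m-1$. By Theorem 3.1, all the inequalities mentioned have depth at most $m$. □

The order $\log p$ in this result is best possible.

**Theorem 4.2.** *If $0<\varepsilon<1$ and $m\ge\log_2(p/\varepsilon)+3$, then $wx\ge(1-\varepsilon)\,\mathrm{opt}$ for all $x\in D_m(G)$.*

**Proof.** Let $\mu=\mathrm{mst}_w(\emptyset)\le\mathrm{opt}$ and $\eta=\varepsilon\mu/(2p)$. Put $d_e=0$ if $w_e\le\eta$, and otherwise round $w_e$ up to an integer power of 2. This rounding is monotone, so a $w$-minimum connector is also $d$-minimum. Its positive $d$-values lie in $(\eta,2\mu)$, and so there are at most $m$ of them.

Thus $\rho=\rho^d_\emptyset$ has at most $m$ levels, and $\rho(e)\le2w_e$. Since $w_e\le d_e+\eta$, inequality (2.3) gives
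$$\mathrm{opt}\le w(J)+2\big(\rho(E)-\rho(J)\big)+\varepsilon\mu$$
for every $T$-join $J$. Hence $wx\ge(1-\varepsilon)\,\mathrm{opt}$ has depth at most $m$. □

## 5. Multilevel honeycomb inequalities

By Theorem 3.2, a honeycomb inequality makes every circuit pay 2 for each class it visits beyond the first. We keep this property as the definition, but let the circuit pay for several partitions at once.

Let $\rho$ be a level function, and let $c\in\mathbb R^E_+$ satisfy
$$c(C)\ge2\rho(C)\quad\text{for every circuit } C. \tag{5.1}$$
Let $\theta$ be the minimum of $c(J)-2\rho(J)$ over the acyclic $T$-joins $J$. The corresponding *multilevel honeycomb inequality* is
$$cx\ \ge\ 2\rho(E)+\theta\ =\ 2\sum_k\lambda_k(|\mathcal A_k|-1)+\theta . \tag{5.2}$$
If $T=\emptyset$, then $\theta=0$. If $|T|=2$, then $\theta$ is a minimum over paths. Let $M(G)$ be the set of $x\ge0$ satisfying all inequalities (5.2). Define $M_m(G)$ in the same way, using at most $m$ levels.

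For an example, take the instance of Theorem 4.1(b). For $j=0,\dots,L-1$, let $\mathcal A_j$ have one class for each component belonging to a label of weight $N/2^j$, and one class for all remaining vertices. Put $\lambda_j=(1-2/q)N/(2^jq)$ and $c=w$. Condition (5.1) is immediate for doubled edges and for circuits with a required edge. For the other circuits it follows from Lemma 4.2. We obtain $wx\ge(2-4/q)(1-1/q)W$, which cuts off $x^*$ when $q$ is large.

**Theorem 5.1.** *An inequality (5.2) with $m$ levels is valid and has depth at most $m$. The points of $M_1(G)$ satisfy all connectivity, R-odd and honeycomb inequalities.*

**Proof.** Split a $T$-join $J$ into an acyclic $T$-join and circuits. Subadditivity gives $c(J)\ge2\rho(J)+\theta$, which is (D.2). Condition (5.1) for doubled edges gives (D.1).

For a honeycomb inequality, take $\rho=r_{\mathcal A}$. Theorem 3.2 gives (5.1) and $\theta\ge0$. For (2.1), take $\mathcal A=\{S,V\setminus S\}$ and note that circuits and $T$-joins cross $\delta(S)$ an even number of times. For (2.2), take $\rho=0$. □

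**Theorem 5.2.** *For every instance and every $x\in M(G)$, we have $\mathrm{opt}\le(1+\ln2)\,wx$.*

**Proof.** *(i) Decomposition of $x$.* We claim that there are numbers $\pi_J\ge0$, indexed by the acyclic $T$-joins, and $y_C\ge0$, indexed by the circuits, such that
$$\sum_J\pi_J=1,\qquad\sum_J\pi_J\chi^J+\sum_Cy_C\chi^C\le x, \tag{5.3}$$
$$\sum_J\pi_Jr_{\mathcal A}(J)+\sum_Cy_Cr_{\mathcal A}(C)\ge r_{\mathcal A}(E)\quad\text{for every R-partition }\mathcal A. \tag{5.4}$$
Otherwise, Farkas' lemma provides $c\ge0$, a level function $\rho$ and a real number $\theta'$ with
$$c(C)\ge2\rho(C)\ \ \forall C,\qquad c(J)\ge2\rho(J)+\theta'\ \ \forall J,\qquad cx<2\rho(E)+\theta' .$$
Then $\theta'\le\theta$, and $x$ violates (5.2). This proves the claim.

Put $a=\sum_J\pi_Jw(J)$ and $b=\sum_Cy_Cw(C)$, so that $a+b\le wx$. From now on, let $J$ and $J'$ be independent random joins with distribution $\pi$. Write $\varphi(Q)=2\,\mathrm{mst}_w(Q)$.

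By linearity, (5.4) holds with any level function in place of $r_{\mathcal A}$. For $2\rho^w_Q$ it reads
$$\sum_Cy_C\big[\varphi(Q)-\varphi(Q+C)\big]\ \ge\ \mathbb E\,\varphi(Q+J')\qquad\text{for every family }Q. \tag{5.5}$$

*(ii) Sampling circuits.* For $u\ge0$, let $F_u$ be the sum of a random set of circuits. Each $C$ is included with probability $1-e^{-uy_C}$, independently of the other circuits and of $J,J'$. Then $\mathbb E\,w(F_u)\le ub$. Define
$$f(u)=\mathbb E\,\varphi(F_u),\qquad g(u)=\mathbb E\,\varphi(F_u+J).$$
By Lemma 2.1, adding a family lowers $\varphi$ by at most twice its cost. So (5.5) with $Q=\emptyset$ gives
$$g(0)\le2b,\qquad f(0)\le g(0)+2a\le2(a+b). \tag{5.6}$$

Adding a circuit that is already present does not change $\varphi$. Differentiating the inclusion probabilities therefore gives
$$f'(u)=-\mathbb E\sum_Cy_C\big[\varphi(F_u)-\varphi(F_u+C)\big].$$
The same formula holds for $g'$, with $F_u+J$ in place of $F_u$. From (5.5) we get $f'\le-g$ and $g'(u)\le-\mathbb E\,\varphi(F_u+J+J')$.

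The second join $J'$ cannot be added to a solution, since it would destroy the parity. We only need to bound its effect. By the last statement of Lemma 2.1,
$$\varphi(F_u+J)-\varphi(F_u+J+J')\le\varphi(F_u)-\varphi(F_u+J').$$
Taking expectations gives $\mathbb E\,\varphi(F_u+J+J')\ge2g(u)-f(u)$. Hence
$$f'\le-g,\qquad g'\le f-2g. \tag{5.7}$$

*(iii) The cost.* Let $\tau=\ln2$. For $0\le u\le\tau$, put $\beta=\tau-u\in[0,1]$ and
$$\Phi(u)=e^u\big[(1-\beta)g(u)+\beta f(u)\big].$$
By (5.7),
$$
\begin{aligned}
e^{-u}\Phi'&=(2-\beta)g-(1-\beta)f+(1-\beta)g'+\beta f'\\
&\le(2-\beta)g-(1-\beta)f+(1-\beta)(f-2g)-\beta g=0 .
\end{aligned}
$$
Using (5.6), we obtain
$$2g(\tau)=\Phi(\tau)\le\Phi(0)\le2(1-\tau)b+2\tau(a+b)=2b+2\tau a .$$
The family $F_\tau+J$ is always a $T$-join. Taking expectations in (2.3),
$$\mathrm{opt}\le a+\tau b+g(\tau)\le(1+\tau)(a+b)\le(1+\ln2)\,wx.\qquad\square$$

When there are no R-odd vertices, the argument of Zelikovsky [18] can be used instead, and it controls the number of levels.

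**Theorem 5.3.** *Let $T=\emptyset$, $m\ge1$ and $x\in M_m(G)$.*

(a) *If $w$ has at most $m$ distinct positive values on the edges joining different R-components, then $\mathrm{opt}\le(1+\ln2)\,wx$.*

(b) *If $0<\varepsilon\le1$ and $m\ge1+\log_{1+\varepsilon}(p/\varepsilon)$, then $\mathrm{opt}\le(1+\ln2+4\varepsilon)\,wx$.*

**Proof.** Put $z=wx$ and $\mu=\mathrm{mst}_w(\emptyset)$. By Theorem 5.1 and Lemma 2.2, $\mu\le z$. We may assume $\mu>0$, since otherwise $\mathrm{opt}=0$.

Let $0\le d\le w$ have at most $m$ distinct positive values on the edges joining different R-components, and put $\varphi=2\,\mathrm{mst}_d$. Suppose that $\varphi(Q)>0$. Let $\sigma$ be the minimum of $w(C)/(2\rho^d_Q(C))$ over the circuits with $\rho^d_Q(C)>0$. By Lemma 2.1, $\sigma\ge1/2$. The vector $w$ and the level function $\sigma\rho^d_Q$ satisfy (5.1), so
$$z\ge\sigma\varphi(Q).$$
In particular, $\varphi(\emptyset)\le2z$.

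Start with $Q=\emptyset$. While $\varphi(Q)>z$, add to $Q$ a circuit $C$ attaining $\sigma$. Each step merges components, so the process stops. The circuit costs $\sigma[\varphi(Q)-\varphi(Q+C)]$, and $\sigma\le\min\{1,z/u\}$ for $0<u\le\varphi(Q)$. Thus
$$w(Q)+\int_0^{\varphi(Q)}\min\{1,z/u\}\,du$$
never increases. For the final $Q$ this gives
$$w(Q)+2\,\mathrm{mst}_d(Q)\le\int_0^{2z}\min\{1,z/u\}\,du=(1+\ln2)z .$$
With $d=w$, part (a) follows from (2.3).

For (b), let $\eta=\varepsilon\mu/p$. Put $d_e=0$ if $w_e<\eta$. Otherwise, let $d_e$ be the largest number $\eta(1+\varepsilon)^j$, with $j\ge0$ an integer, not exceeding $\min\{w_e,\mu\}$. There are at most $m$ such numbers. The rounding is monotone, so a $w$-minimum $Q$-connector is also $d$-minimum. Its total cost is at most $\mu$, and hence its edges satisfy $w_e\le d_e+\varepsilon w_e+\eta$. Therefore $\mathrm{mst}_w(Q)\le\mathrm{mst}_d(Q)+2\varepsilon\mu$, and (2.3) gives (b). □

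It remains to show that the constant is exact. We use the usual gap example for maximum coverage.

**Theorem 5.4.** *The gap of $M(G)$ is exactly $1+\ln2$. This value is approached by instances with $T=\emptyset$ in which all non-required edges cost 1.*

**Proof.** For $q\ge4$, let the labels be the $q$-element subsets of $\{1,\dots,q^2\}$, each of weight $q$. Let $H$ consist of disjoint cycles $C_1,\dots,C_{q^2}$, where $C_i$ has one edge for each label containing $i$. Each cycle costs $W/q$. In $G(H,q)$ with $T=\emptyset$, give $x$ the value $1/q$ on the non-required edges and $0$ elsewhere. Then $wx=W$.

Every $C_i$ visits the hub, and every other R-component is visited by $q$ of the cycles. So $\sum_ir_{\mathcal A}(C_i)\ge q(|\mathcal A|-1)$ for each R-partition $\mathcal A$. Whenever (5.1) holds,
$$cx=\frac1q\sum_ic(C_i)\ge\frac2q\sum_i\rho(C_i)\ge2\rho(E).$$
Thus $x\in M(G)$.

An $\emptyset$-join of $H$ without repeated edges consists of some number $k$ of the cycles. It costs $uW$, where $u=k/q$. If $u\le2$, the fraction of labels that it misses is
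$$\prod_{j=0}^{q-1}\Big(1-\frac{k}{q^2-j}\Big)\ \ge\ \Big(1-\frac u{q-1}\Big)^q .$$
As $q\to\infty$, the right-hand side tends to $e^{-u}$, uniformly on $[0,2]$. If $u>2$, the join already costs more than $2W$. Lemma 4.1 gives
$$\liminf_{q\to\infty}\ \mathrm{opt}/W\ \ge\ \min_{0\le u\le2}(u+2e^{-u})=1+\ln2 .$$
The upper bound is Theorem 5.2. □

Note the role played by the spread of the costs. Consider instances with $T=\emptyset$ and unit costs between different R-components. On them the basic relaxation has gap 2, by the example at the start of Section 4, while $M_1(G)$ has gap exactly $1+\ln2$, by Theorems 5.3(a) and 5.4. For arbitrary costs and $T=\emptyset$, Theorems 4.1 and 5.1 show that $M_m(G)$ has gap 2 for every fixed $m\ge1$.

## 6. Conclusions

For the semitour cost with all vertices required, the honeycomb inequalities leave the worst-case gap at 3, or at 2 without R-odd vertices. No choice of skeleton or lifting changes this, and neither does any other family of depth $o(\log p)$. The circuit property behind these inequalities is nevertheless a strong one: imposed on several partitions at once, with a term for parity, it brings both gaps down to exactly $1+\ln2$.

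These results concern the strength of relaxations. The instances of Section 4 are very large, so they do not conflict with the computational experience in [5,6]. We have not determined which multilevel inequalities induce facets, or how to separate them. The one-level family is also defined more broadly than the honeycombs of [8], since it needs no skeleton. It remains open whether the original honeycombs already give a gap below 2 when $T=\emptyset$ and all non-required edges have unit cost.
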